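# A short proof of the optimal anytime regret with two experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit prediction with expert advice when there are two experts and the time horizon is unknown. Harvey, Liaw, Perkins and Randhawa proved that the optimal regret guarantee is $\gamma\sqrt t/2$, where $\gamma\approx1.3069$ is a root of a confluent hypergeometric function. Their upper bound requires a delicate inequality for that function. Their lower bound requires tail asymptotics for the time at which a random walk crosses a square-root boundary.

We give a short, self-contained proof of both bounds that uses no probability theory. Both come from one family of integrals and the estimate $1-\lambda^4/4\le e^{-\lambda^2/2}\cosh\lambda\le1$. The right inequality gives the algorithm's guarantee. The left inequality shows that an explicit greedy adversary matches it.

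## 1 Introduction

In prediction with expert advice, an algorithm repeatedly divides one unit of weight among several experts. An adversary then assigns each expert a cost in $[0,1]$, and the algorithm pays the weighted average. The *regret* is the amount by which the algorithm's total cost exceeds that of the best expert.

With two experts and a horizon $T$ announced in advance, Cover [2] showed that the optimal regret is asymptotic to $\sqrt{T/2\pi}$. In the *anytime setting*, a single algorithm must do well at every time $t$. Luo and Schapire [10] showed that this is strictly harder. Harvey, Liaw, Perkins and Randhawa [6] then found the exact answer, $\gamma\sqrt t/2$. The same $\gamma$ had appeared in work of Davis [4], as the best constant in the inequality $\operatorname{E}|X_\tau|\le\gamma\operatorname{E}\sqrt\tau$ for a stopped random walk.

**Results and techniques.** We reprove the theorem of [6] in full: the costs are arbitrary in $[0,1]$, and the upper bound holds at every time with no additive error. The algorithm is that of [6]. Its analysis and the adversary are different.

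We write the algorithm's potential as an integral of exponential potentials, which reduces the main inequality to $\cosh\lambda\le e^{\lambda^2/2}$. Changing one exponent in the integral gives a potential that grows slightly faster than $\sqrt t$. The adversary plays greedily with respect to that potential. The most advanced tool used is dominated convergence.

**Related work.** The proof in [6] is the only earlier proof of the theorem that we know. Section 2.2 compares it with ours. Besides the algorithm, we take three ideas from it: using concavity to handle fractional costs, stopping at a square-root boundary, and moving an exponent just past its critical value.

The potential of [6] was later used for quantile regret [7], and by Zhang, Cutkosky and Paschalidis [13] for unconstrained online learning. The latter paper is the closest to ours in technique. It works with signed sums in a betting game, defines a greedy adversary from a potential, and bounds the potential's discretization error on both sides. That bound is essentially the case $p=1$ of our Lemma 2.4. Potentials were also used to prove fixed-time lower bounds by Kobzar, Kohn and Wang [8].

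Integrating $e^{\lambda s-\lambda^2t/2}$ over $\lambda$ is the classical method of mixtures [11]. Shepp [12] used power weights in $\lambda$ to study Brownian motion at square-root boundaries. In online learning, Koolen and van Erven [9] subtracted a constant from the exponential so that it could be integrated against an improper prior, as we do here.

## 2 Discussion of results and techniques

### 2.1 Formal problem statement

In round $t=1,2,\ldots$, a deterministic algorithm $\mathcal A$ that has seen $\ell_1,\ldots,\ell_{t-1}$ selects a probability vector $x_t\in[0,1]^2$. An adversary $\mathcal B$, which knows $\mathcal A$ and hence $x_t$, selects a cost vector $\ell_t\in[0,1]^2$. Writing $L_{t,j}=\sum_{i\le t}\ell_{i,j}$, we define

$$\operatorname{Regret}(t)=\sum_{i=1}^t\langle x_i,\ell_i\rangle-\min\{L_{t,1},L_{t,2}\}.$$

The *signed gap* is $s_t=L_{t,1}-L_{t,2}$, with $s_0=0$.

### 2.2 Statement of results

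Let

$$m(z)=e^{z^2/2}-z\int_0^z e^{u^2/2}\,du.$$

This is the function written $M_0(z^2/2)$ in [6]. Differentiation gives

$$m(0)=1,\qquad m'(0)=0,\qquad m''(z)=-e^{z^2/2}.\tag{2.1}$$

Thus $m$ is even and concave, and it decreases strictly to $-\infty$ on $[0,\infty)$. Let $\gamma$ be its unique positive root.

**Theorem 2.1** (Harvey, Liaw, Perkins and Randhawa [6]). With two experts,

$$\inf_{\mathcal A}\ \sup_{\mathcal B}\ \sup_{t\ge1}\ \frac{\operatorname{Regret}(t)}{\sqrt t}=\frac\gamma2 .$$

Section 3 proves the upper bound and Section 4 the lower bound. To describe the algorithm, set $k=1/|m'(\gamma)|$ and define, for $t\ge0$ and $s\in\mathbb R$,

$$\Phi(t,s)=\begin{cases}k\sqrt t\;m(s/\sqrt t)&\text{if }|s|<\gamma\sqrt t,\\[2pt] \gamma\sqrt t-|s|&\text{if }|s|\ge\gamma\sqrt t.\end{cases}\tag{2.2}$$

> **Algorithm 1.** In round $t$, compute
> $$b_t=\tfrac12\big(\Phi(t,s_{t-1}+1)-\Phi(t,s_{t-1}-1)\big)$$
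> and play $x_t=\big(\tfrac{1+b_t}2,\tfrac{1-b_t}2\big)$.

This is the algorithm of [6] in different coordinates. The potential used there is $R(t,g)=(g+\Phi(t,g))/2$ on the relevant range $t\ge1$, $g\ge-1$.

**Comparison to existing techniques.** The stochastic calculus in [6] explains how the algorithm was found, but the proof there does not depend on it. That proof has three substantial parts, and each is replaced here. (Section numbers refer to the arXiv version.)

- *The discrete backwards heat inequality* [6, §3.2] is proved by a power series comparison, a convexity computation with hypergeometric identities, and four cases for the truncation. Here it follows from the sign of an integrand and the fact that $\Phi$ is 1-Lipschitz.
- *Fractional costs* [6, §3.3] need a second analysis, because the best expert can change within a round. With the signed gap, one induction covers all costs.
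- *The lower bound* [6, §4] uses Tanaka's formula, an optional stopping theorem derived from Davis's square function inequality [3], the exit time asymptotics of Breiman [1] and Greenwood and Perkins [5], and the continuity of hypergeometric roots. Here it follows from a telescoping sum, and none of those results is needed.

### 2.3 Techniques

For $p\in[1,3/2]$, $t>0$ and $s\in\mathbb R$, define

$$G_p(t,s)=\sqrt{\frac2\pi}\int_0^\infty\Big(1-e^{-\lambda^2t/2}\cosh(\lambda s)\Big)\frac{d\lambda}{\lambda^{1+p}}.\tag{2.3}$$

We also allow $(t,s)=(0,0)$, where the integrand vanishes and $G_p(0,0)=0$. If $t$ increases by one and we average over the moves $s\to s\pm1$, the term $e^{-\lambda^2t/2}\cosh(\lambda s)$ is multiplied by $e^{-\lambda^2/2}\cosh\lambda$. This factor is at most $1$, and it is very close to $1$ for small $\lambda$. So $G_p$ increases on average, but only by a summable amount while $|s|\le\gamma\sqrt t$.

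**Lower bound.** Fix $a<\gamma$. For $p$ slightly above $1$, the function $G_p$ is positive and of order $t^{p/2}$ in the region $|s|\le a\sqrt t$. By playing greedily, the adversary forces the algorithm to lose a fixed multiple of $G_p$, up to a constant, relative to the average expert. If the gap stays in the region, this loss outgrows $\sqrt t$. If the gap leaves, then the gap itself makes the regret large.

**Upper bound.** The function $\Phi$ is $kG_1$ with its slope in $s$ clipped to $[-1,1]$. Clipping preserves the property of increasing on average. This lets the algorithm keep its loss relative to the average expert below $\Phi/2$.

### 2.4 An expression for the regret involving the signed gap

For any algorithm and any costs, put

$$b_t=x_{t,1}-x_{t,2},\qquad d_t=\ell_{t,1}-\ell_{t,2},\qquad Y_t=\sum_{i=1}^t b_id_i .$$

Then $d_t=s_t-s_{t-1}\in[-1,1]$, and the notation $b_t$ agrees with Algorithm 1.

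**Proposition 2.2.** For all $t\ge0$, we have $2\operatorname{Regret}(t)=Y_t+|s_t|$.

*Proof.* We have $2\langle x_i,\ell_i\rangle=\ell_{i,1}+\ell_{i,2}+b_id_i$. Sum over $i\le t$ and subtract $2\min\{L_{t,1},L_{t,2}\}=L_{t,1}+L_{t,2}-|s_t|$. ∎

### 2.5 Basic facts about the potentials

**Lemma 2.3.** For $t>0$, the integral (2.3) converges absolutely, and:

1. $G_p(t,s)$ is continuous in $p$, even in $s$, and non-increasing in $|s|$;
2. $G_p(t,s)=t^{p/2}\,G_p(1,s/\sqrt t)$;
3. $G_1(t,s)=\sqrt t\;m(s/\sqrt t)$.

*Proof.* For fixed $(t,s)$, the bracket in (2.3) is bounded, and it is $O(\lambda^2)$ as $\lambda\to0$. The integrand is therefore $O(\min\{\lambda^{-1/2},\lambda^{-2}\})$, uniformly in $p\in[1,3/2]$. This gives convergence and, by dominated convergence, continuity in $p$. The rest of (1) holds because $\cosh$ is even and increases on $[0,\infty)$. The substitution $\lambda=\mu/\sqrt t$ gives (2).

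By (2), it suffices to prove (3) for $t=1$. Let $f(z)=G_1(1,z)$. Integration by parts gives

$$f(0)=\sqrt{\tfrac2\pi}\int_0^\infty\frac{1-e^{-\lambda^2/2}}{\lambda^2}\,d\lambda=\sqrt{\tfrac2\pi}\int_0^\infty e^{-\lambda^2/2}\,d\lambda=1.$$

The Gaussian factor permits differentiating twice under the integral, so

$$f''(z)=-\sqrt{\tfrac2\pi}\int_0^\infty e^{-\lambda^2/2}\cosh(\lambda z)\,d\lambda=-e^{z^2/2}.$$

Since $f$ is even, $f'(0)=0$. Comparing with (2.1) shows that $f=m$. ∎

The next lemma drives both bounds. It concerns the average one-step change

$$\Delta_p(t,s)=\frac{G_p(t+1,s+1)+G_p(t+1,s-1)}2-G_p(t,s).$$

**Lemma 2.4.** For each $p\in[1,3/2]$ there is a finite constant $C_p>0$ such that:

1. $\Delta_p(t,s)\ge0$ whenever $t>0$ or $(t,s)=(0,0)$;
2. $\Delta_p(t,s)\le C_p\,t^{p/2-2}$ whenever $t>0$ and $|s|\le\gamma\sqrt t$.

*Proof.* Since $\cosh(\lambda(s+1))+\cosh(\lambda(s-1))=2\cosh(\lambda s)\cosh\lambda$,

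$$\Delta_p(t,s)=\sqrt{\frac2\pi}\int_0^\infty e^{-\lambda^2t/2}\cosh(\lambda s)\,\Big(1-e^{-\lambda^2/2}\cosh\lambda\Big)\frac{d\lambda}{\lambda^{1+p}}.\tag{2.4}$$

Comparing Taylor coefficients gives $1+\lambda^2/2\le\cosh\lambda\le e^{\lambda^2/2}$. Together with $e^{-\lambda^2/2}\ge1-\lambda^2/2$, this yields

$$0\le1-e^{-\lambda^2/2}\cosh\lambda\le\lambda^4/4 .$$

The first inequality proves (1). For (2), insert the second inequality into (2.4), use $|s|\le\gamma\sqrt t$, and substitute $\lambda=\mu/\sqrt t$:

$$\Delta_p(t,s)\le t^{p/2-2}\cdot\frac14\sqrt{\frac2\pi}\int_0^\infty e^{-\mu^2/2}\cosh(\gamma\mu)\,\mu^{3-p}\,d\mu .$$

The last integral is finite and depends only on $p$. ∎

## 3 Upper bound

The upper bound in Theorem 2.1 is a consequence of the following guarantee.

**Theorem 3.1.** For any costs $\ell_1,\ell_2,\ldots\in[0,1]^2$, Algorithm 1 plays probability vectors and satisfies $\operatorname{Regret}(t)\le\gamma\sqrt t/2$ for all $t$.

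We begin with the shape of $\Phi$.

**Lemma 3.2.** For $t>0$, the function $\Phi(t,\cdot)$ is concave and 1-Lipschitz, and

$$kG_1(t,s)\le\Phi(t,s)\le\gamma\sqrt t-|s|\qquad\text{for all }s\in\mathbb R.$$

*Proof.* The function $s\mapsto kG_1(t,s)=k\sqrt t\,m(s/\sqrt t)$ is concave. At $s=\pm\gamma\sqrt t$ it has value $0$ and slope $\mp1$, so its tangent lines there are $\gamma\sqrt t\mp s$. By (2.2), $\Phi(t,\cdot)$ agrees with this function between the two points and follows the tangent lines outside them. Hence $\Phi(t,\cdot)$ is concave, with slopes in $[-1,1]$. A concave function lies below its tangent lines. Applying this to $kG_1$ gives the first inequality, and applying it to $\Phi$ gives the second. ∎

**Lemma 3.3** (Discrete backwards heat inequality). For all $t\ge0$ and $s\in\mathbb R$,

$$\Phi(t,s)\le\frac{\Phi(t+1,s+1)+\Phi(t+1,s-1)}2 .$$

*Proof.* Let $y$ be the point of $[-\gamma\sqrt t,\gamma\sqrt t]$ nearest to $s$. The function $G_1(t,\cdot)$ vanishes at the endpoints of this interval, including when $t=0$. Therefore

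$$\begin{aligned}
\Phi(t,s)&=kG_1(t,y)-|s-y| &&\text{(by (2.2))}\\
&\le\tfrac12\sum_{d=\pm1}kG_1(t+1,y+d)-|s-y| &&\text{(by Lemma 2.4(1))}\\
&\le\tfrac12\sum_{d=\pm1}\Phi(t+1,y+d)-|s-y| &&\text{(since }kG_1\le\Phi\text{)}\\
&\le\tfrac12\sum_{d=\pm1}\Phi(t+1,s+d) &&\text{(since }\Phi\text{ is 1-Lipschitz in }s\text{).}\qquad\blacksquare
\end{aligned}$$

*Proof (of Theorem 3.1).* The Lipschitz property gives $|b_t|\le1$, so $x_t$ is a probability vector.

On the interval $[s_{t-1}-1,s_{t-1}+1]$, the concave function $\Phi(t,\cdot)$ lies above its chord, whose slope is $b_t$. This interval contains $s_t=s_{t-1}+d_t$. Using Lemma 3.3, we obtain

$$\Phi(t,s_t)\ \ge\ \frac{\Phi(t,s_{t-1}+1)+\Phi(t,s_{t-1}-1)}2+b_td_t\ \ge\ \Phi(t-1,s_{t-1})+b_td_t .$$

Since $\Phi(0,0)=0$, induction gives $Y_t\le\Phi(t,s_t)$. By Proposition 2.2 and Lemma 3.2,

$$2\operatorname{Regret}(t)=Y_t+|s_t|\le\Phi(t,s_t)+|s_t|\le\gamma\sqrt t.\qquad\blacksquare$$

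## 4 Lower bound

We now show that no algorithm achieves a smaller constant.

**Theorem 4.1.** For every algorithm $\mathcal A$, every $a\in(0,\gamma)$ and every integer $N\ge1$, there are an adversary and a time $t\ge N$ such that

$$2\operatorname{Regret}(t)\ge a\sqrt t-2 .$$

At this time, $\operatorname{Regret}(t)/\sqrt t\ge a/2-1/\sqrt N$. Letting $a\to\gamma$ and $N\to\infty$ gives the lower bound in Theorem 2.1.

**Choosing the potential.** We have $G_1(1,a)=m(a)>0$. By continuity in $p$, we may fix $p\in(1,3/2]$ such that $\delta:=G_p(1,a)>0$. Parts (1) and (2) of Lemma 2.3 then give

$$G_p(t,s)\ge\delta\,t^{p/2}\qquad\text{whenever }t>0\text{ and }|s|\le a\sqrt t.\tag{4.1}$$

Define

$$K=G_p(N,0)+C_p\sum_{i\ge N}i^{p/2-2}\qquad\text{and}\qquad\Psi_t=Y_t-\frac{G_p(t,s_t)}K .$$

The constant $K$ is positive by (4.1), and it is finite because $p/2-2<-1$.

**A greedy adversary.** In rounds $1,\ldots,N$, the adversary plays $(0,0)$, so that $s_N=Y_N=0$. In each later round $t$, it plays whichever of $(1,0)$ and $(0,1)$ makes $\Psi_t$ larger, breaking ties arbitrarily.

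*Proof (of Theorem 4.1).* Consider round $i+1$, where $i\ge N$. The adversary's two options correspond to $d_{i+1}=\pm1$, and $b_{i+1}$ is the same for both. So the two possible values of $Y_{i+1}$ average to $Y_i$, and the two possible values of $\Psi_{i+1}$ average to $\Psi_i-\Delta_p(i,s_i)/K$. The adversary takes the larger one, so

$$\Psi_{i+1}\ge\Psi_i-\Delta_p(i,s_i)/K.\tag{4.2}$$

Call a time $t\ge N$ *confined* if $|s_i|\le a\sqrt i$ for all $N\le i\le t$. The time $N$ is confined. If $t$ is confined, then summing (4.2) and applying Lemma 2.4(2) gives

$$\Psi_t\ \ge\ -\frac1K\Big(G_p(N,0)+C_p\sum_{i=N}^{t-1}i^{p/2-2}\Big)\ \ge\ -1 .$$

Combining this with (4.1), we find that

$$Y_t\ge\frac\delta K\,t^{p/2}-1\qquad\text{for every confined }t.\tag{4.3}$$

**Case 1: every $t\ge N$ is confined.** By Proposition 2.2, $2\operatorname{Regret}(t)\ge Y_t$. Since $p>1$, (4.3) shows that this exceeds $a\sqrt t$ for all large $t$.

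**Case 2: there is a last confined time $t$.** Then $|s_{t+1}|>a\sqrt{t+1}$, so $|s_t|\ge a\sqrt t-1$. Also $Y_t\ge-1$ by (4.3). Hence $2\operatorname{Regret}(t)=Y_t+|s_t|\ge a\sqrt t-2$. ∎

This completes the proof of Theorem 2.1.

### 4.1 Large regret infinitely often

It is also shown in [6] that the lower bound survives when the supremum over $t$ is replaced by a limit superior. The greedy adversary gives this as well, because it can be restarted after any history.

**Theorem 4.2.** For every algorithm $\mathcal A$, there is a cost sequence with $\limsup_{t\to\infty}\operatorname{Regret}(t)/\sqrt t\ge\gamma/2$.

*Proof.* Suppose that finitely many rounds have been played, and let $s$ and $Y$ be the current values of $s_t$ and $Y_t$. Given $a\in(0,\gamma)$ and $\epsilon>0$, choose $N$ later than the current time, with $|s|\le a\sqrt N$ and $2+|Y|\le\epsilon\sqrt N$. Play $(0,0)$ through round $N$, and then play greedily as above.

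The time $N$ is confined, and $\Psi_N\ge Y-G_p(N,0)/K$ by Lemma 2.3(1). Thus (4.3) holds with $Y$ added to its right side. The same two cases give a time $t\ge N$ with

$$2\operatorname{Regret}(t)\ge a\sqrt t-2+Y\ge(a-\epsilon)\sqrt t.$$

Keep the costs through round $t$ and repeat, along sequences $a\to\gamma$ and $\epsilon\to0$. ∎
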